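\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\newtheorem{question}{Question}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sfe}{{\mathbb S}^{n-1}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[On the Gaussian mean curvature of convex sets]{On the Gaussian mean curvature of convex sets: the exact range in which the ball is maximal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 52A40}

\begin{abstract}
In connection with her conjectural symmetric version of Ehrhard's inequality, Livshyts asked whether the centered ball maximizes
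$$\HH_1(K)=\int_{\partial K}\tr(\II)\,d\gamma_{\partial K}$$
among symmetric convex sets of given Gaussian measure. Fusco and La Manna proved this in the plane, disproved it for small measures when $n\geq 3$, and left the case of large measures open. We settle the question for every $n\geq 3$ and every measure in $(0,1)$: \emph{the ball of radius $r$ is a maximizer if and only if $r\geq\sqrt{n-1}$.} In this range, which includes all measures in $[\frac12,1)$, it is the unique maximizer among all closed convex sets, and we obtain a stability estimate for sets containing the origin. Below the threshold we construct symmetric counterexamples arbitrarily close to the ball in the Hausdorff distance.

The proof compares $\HH_1(K)$ with Gaussian integrals over random projections of $K$. The same method yields a sharp reverse isoperimetric inequality for the higher order mean curvatures: for $n\geq 6$ and $2\leq k\leq n-2$, the centered ball of radius $\sqrt{n-1-k}$ is the unique maximizer of $\int_{\partial K}\sigma_k(\II)\,d\gamma_{\partial K}$ among all closed convex sets in $\R^n$.
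\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

Let $\gamma$ be the standard Gaussian measure on $\R^n$. For a convex set $K$ with smooth boundary, let $n_x$ be the outer unit normal, $\II$ the second fundamental form, and $\gamma_{\partial K}$ the measure on $\partial K$ with density $(2\pi)^{-n/2}e^{-|x|^2/2}$ with respect to surface area. We study the functionals
$$\HH_k(K)=\int_{\partial K}\sigma_k(\II)\,d\gamma_{\partial K},$$
where $\sigma_k(\II)$ is the $k$-th elementary symmetric function of the principal curvatures. Thus $\HH_0$ is the Gaussian perimeter, and $\HH_1$ is the Gaussian integral of the mean curvature $\tr(\II)$. Curvature measures extend the definition to all closed convex sets (see Subsection \ref{sub-curv}).

Ehrhard's inequality \cite{Ehr} says that $\Phi^{-1}\circ\gamma$ is concave under Minkowski interpolation, where $\Phi$ is the Gaussian distribution function. The functional $\HH_1$ appears in its infinitesimal form, due to Kolesnikov and Milman \cite{KM}. Livshyts \cite{Liv} conjectured the optimal improvement of Ehrhard's inequality for origin-symmetric convex sets. Assuming both this conjecture and the symmetric Gaussian isoperimetric conjecture in $\R^2$ (on the latter, see Heilman \cite{Hei} and Milman \cite{Mil}), she showed that discs maximize $\HH_1$ among symmetric convex sets of given measure, for a certain interval of measures. This led her to the following problem.

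\begin{question}[{Livshyts \cite[Subsection 3.7]{Liv}}]\label{q-main}
Does every symmetric convex set $K\subset\R^n$ satisfy $\HH_1(K)\leq \HH_1(rB^n_2)$, where $r$ is determined by $\gamma(rB^n_2)=\gamma(K)$?
\end{question}

Fusco and La Manna \cite{FL} proved that the answer is positive for $n=2$. For $n\geq 3$ they showed that it is negative when $r^2<\frac{(n-1)(n-2)}{2n}$, and that the ball is a local maximizer with respect to $W^{2,\infty}$ perturbations when $r^2>n-2$. They also proved the inequality for $C^2$ sets whose measure is large in terms of $n$ and of the supremum of their mean curvature. They suggested that the ball should be a global maximizer once the measure is large enough, and described this as a difficult open problem.

Our main result solves this problem and answers Question \ref{q-main} for every $r$.

\begin{thmx}\label{main}
Let $n\geq 3$ and $r\in(0,\infty)$.
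\begin{enumerate}
\item Suppose $r\geq\sqrt{n-1}$. Then every closed convex set $K\subset \R^n$ with $\gamma(K)=\gamma(rB^n_2)$ satisfies
$$\HH_1(K)\leq \HH_1(rB^n_2),$$
with equality if and only if $K=rB^n_2$. Moreover, if $0\in K$, then
\begin{equation}\label{stab}
\HH_1(rB^n_2)-\HH_1(K)\geq \frac{\sqrt n}{30}\,\gamma(K\triangle rB^n_2)^2.
\end{equation}
\item Suppose $r<\sqrt{n-1}$. Then there are smooth, strictly convex, symmetric bodies $K$, arbitrarily close to $rB^n_2$ in the Hausdorff distance, such that $\gamma(K)=\gamma(rB^n_2)$ and $\HH_1(K)>\HH_1(rB^n_2)$.
\end{enumerate}
\end{thmx}

Since $\gamma(\sqrt{n-1}B^n_2)<\frac12$, part (1) covers all measures in $[\frac12,1)$. It requires no symmetry, smoothness or boundedness.

\begin{remark}
The second variation does not detect the threshold. For $n-2<r^2<n-1$, the ball is a local maximizer in the $W^{2,\infty}$ sense by \cite{FL}, but not in the Hausdorff sense. On the other hand, the conditional planar argument in \cite{Liv} uses that the concavity coefficient of the ball, denoted there by $\varphi_n$, is non-negative. This coefficient has the sign of $r^2-(n-1)$. So for $n\geq 3$ the conclusion of that argument holds unconditionally wherever $\varphi_n\geq 0$, and fails everywhere else. We make no claim about the symmetric Ehrhard conjecture itself.
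\end{remark}

Part (1) follows from an inequality in which the number $n-1$ is already visible. Below, $K|F$ is the orthogonal projection of $K$ onto a subspace $F$, and $\gamma_F$ is the standard Gaussian measure on $F$.

\begin{thmx}\label{proj}
Let $n\geq 3$, and let $F$ be a uniformly distributed subspace of $\R^n$ of dimension $n-2$. For every closed convex set $K$ containing the origin,
$$\HH_1(K)+\gamma(K)\leq \E\int_{K|F}\left(n-1-|z|^2\right)d\gamma_F(z).$$
Equality holds for all centered balls.
\end{thmx}

We turn to maximizing $\HH_k$ with no constraint on the measure. For $k=0$ this is the reverse Gaussian isoperimetric problem. By the results of Ball \cite{Ball} and Nazarov \cite{Naz}, the supremum of $\HH_0$ over convex sets has order $n^{1/4}$, while the Gaussian perimeter of centered balls stays bounded. For $k=1$, balls miss the supremum only by an additive constant.

\begin{cor}\label{cor-sup}
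For $n\geq 3$, the supremum of $\HH_1$ over closed convex sets in $\R^n$ satisfies
$$\max_{r>0}\HH_1(rB^n_2)<\sup_K \HH_1(K)<\max_{r>0}\HH_1(rB^n_2)+\frac12.$$
In particular, it equals $\sqrt{n/\pi}+O(1)$.
\end{cor}

For the higher order curvatures, in dimension at least six, the problem has an exact solution.

\begin{thmx}\label{higher}
Let $n\geq 6$ and $2\leq k\leq n-2$. Every closed convex set $K\subset\R^n$ satisfies
$$\HH_k(K)\leq \HH_k\left(\sqrt{n-1-k}\,B^n_2\right),$$
with equality if and only if $K=\sqrt{n-1-k}\,B^n_2$.
\end{thmx}

Some restriction on the dimension is needed: we shall see that this inequality is false for $n=4$, $k=2$. Our argument does not decide the case $n=5$.

Let us describe the method. We split $\sigma_k(\II)$ into two non-negative parts, according to the direction of the tangential component of $x$. A Kubota-type formula expresses the average of a radial integral over projections of $K$ through these two parts. We then choose the radial weight so that each part receives at least the coefficient that it has in the functional to be estimated. The tools behind the formula are classical: Kubota's averaging over projections (see Schneider \cite{Sch}), and the Hsiung--Minkowski identities with weights (see Reilly \cite{Rei} and Kwong \cite{Kwo}). Related Kubota-type formulas with weights were obtained by Colesanti, Ludwig and Mussnig \cite{CLM} and by Hug, Mussnig and Ulivelli \cite{HMU}. The first Minkowski identity was applied to $\HH_1$ in \cite{FL}. Our counterexamples are cap bodies of a ball, which are familiar as equality cases of Minkowski's quadratic inequality \cite[Section 7.6]{Sch}.

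In Section 2 we collect the preliminaries and derive the Kubota-type formula. Section 3 contains the proof of Theorem \ref{proj}, and Section 4 that of part (1) of Theorem \ref{main}. In Section 5 we construct the counterexamples and prove Corollary \ref{cor-sup}. In Section 6 we prove Theorem \ref{higher}.

\section{Preliminaries, and a Kubota-type formula}

\subsection{Notation}
Throughout, $n\geq 3$, $m=n-1$, and convex sets are non-empty. Whenever an index $k$ is fixed, we put $j=m-k$. Following \cite{Liv}, let
$$g_p(t)=t^pe^{-t^2/2},\qquad J_p(t)=\int_0^t g_p,\qquad c_p=J_p(\infty).$$
Then $(2\pi)^{n/2}=c_m|\sfe|$ and $c_m=(m-1)c_{m-2}$, and
\begin{equation}\label{balls}
\gamma(tB^n_2)=\frac{J_m(t)}{c_m},\qquad \HH_k(tB^n_2)=\binom mk\frac{g_{j}(t)}{c_m}.
\end{equation}
The function $g_p$ increases on $[0,\sqrt p]$ and decreases afterwards. The inequality $\log\frac{1+u}{1-u}>2u$ for $u\in(0,1)$ gives $g_m(\sqrt m+t)>g_m(\sqrt m-t)$ for $0<t<\sqrt m$. Hence
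\begin{equation}\label{half}
\gamma(\sqrt m B^n_2)<\tfrac12.
\end{equation}
We write $(q)_i=q(q+1)\cdots(q+i-1)$, with $(q)_0=1$. Recall that the $i$-th moment of the distribution $\mathrm{Beta}(q,p)$ is $(q)_i/(p+q)_i$.

The support function of $K$ is denoted by $h_K$. For a convex set $L$ containing the origin, $\rho_L(\theta)=\sup\{t\geq 0:t\theta\in L\}\in[0,\infty]$ is its radial function. Choose a $j$-dimensional subspace $F$ uniformly, and then a unit vector $\theta\in F$ uniformly. For $0\in K$, define the random variable
$$R_j(K)=\rho_{K|F}(\theta).$$
The vector $\theta$ is uniform on $\sfe$, and
\begin{equation}\label{sandwich}
\rho_K(\theta)\leq R_j(K)\leq h_K(\theta).
\end{equation}

\subsection{Curvature measures and approximation}\label{sub-curv}
Let $K$ be closed and convex, with nearest point map $\pi_K$. Its curvature measures $\mu_k(K,\cdot)$ are defined by the local Steiner formula: for bounded Borel sets $A$,
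\begin{equation}\label{steiner}
\left|\{x:\,0<\mathrm{dist}(x,K)\leq t,\ \pi_K(x)\in A\}\right|=\sum_{k=0}^{m}\frac{t^{k+1}}{k+1}\,\mu_k(K,A).
\end{equation}
We use the following facts from \cite[Section 4.2]{Sch}. These measures are non-negative, are concentrated on $\partial K$, and move with $K$ under translations. Their restriction to an open set $U$ depends only on $K\cap U$. Where $\partial K$ is of class $C^2$, the measure $\mu_k$ has density $\sigma_k(\II)$ with respect to surface area. Finally, $K\mapsto\mu_k(K,\cdot)$ is weakly continuous on compact convex sets. We define
$$\HH_k(K)=(2\pi)^{-n/2}\int e^{-|x|^2/2}\,\mu_k(K,dx).$$

As observed in \cite{FL}, a translation reduces matters to sets containing the origin. Indeed, if $x_0=\pi_K(0)$, then $|x-x_0|^2\leq |x|^2-|x_0|^2$ for $x\in K$, and therefore
\begin{equation}\label{shift}
\HH_k(K-x_0)\geq e^{|x_0|^2/2}\HH_k(K),\qquad \gamma(K-x_0)\geq e^{|x_0|^2/2}\gamma(K).
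\end{equation}

We call a compact convex set \emph{regular} if it contains the origin in its interior and has $C^\infty$ boundary with $\II>0$.

\begin{lemma}\label{approx}
Let $1\leq k\leq n-2$ and $\eta\geq 0$, and let $\omega:[0,\infty)\to[0,\infty)$ and $\Theta:[0,\infty]\to\R$ be continuous. If the inequality
$$\int\omega(|x|)\,\mu_k(K,dx)+\eta\,\gamma(K)\leq \E\,\Theta(R_j(K))$$
holds for all regular $K$, then it holds for all closed convex $K$ containing the origin.
\end{lemma}
\begin{proof}
If $K$ is compact, there are regular bodies $K_i\supset K$ converging to $K$; see \cite[Section 3.4]{Sch}. The left hand sides converge by weak continuity. Since $K|F$ is closed and $K_i|F\supset K|F$, we have $R_j(K_i)\to R_j(K)$ pointwise. So the right hand sides converge by bounded convergence.

In general, apply the inequality to $K_t=K\cap tB^n_2$. The measures $\mu_k(K_t,\cdot)$ and $\mu_k(K,\cdot)$ agree on $\{|x|<t\}$, and $R_j(K_t)$ increases to $R_j(K)$. Discard the integral over $\{|x|=t\}$ and let $t\to\infty$.
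\end{proof}

\subsection{Minkowski identities with weights}
Let $K$ be regular. For $x\in\partial K$, set
$$h=\langle x,n_x\rangle>0,\qquad y=x-hn_x,\qquad s=|y|,\qquad e=y/s,$$
so that $|x|^2=h^2+s^2$. Where $s=0$, let $e$ be any unit tangent vector; the choice will not affect the formulas. Write $\II$ in an orthonormal basis $e_1=e,e_2,\dots,e_m$ of the tangent space. Then $\sigma_k=\sigma_k(\II)$ is the sum of the principal $k\times k$ minors, and we split it as
$$\sigma_k=\alpha_k+\beta_k,$$
where $\alpha_k$ collects the minors that avoid the index $1$, and $\beta_k$ those that contain it. By convexity, $\alpha_k,\beta_k\geq 0$. Note that $\alpha_0=1$, $\beta_0=0$, $\alpha_m=0$ and $s^2\beta_1=\langle\II y,y\rangle$.

On functions of $(h,s)$ we use the operators
$$D_l=l+s\partial_s,\qquad Z=h\partial_s-s\partial_h.$$
A function $v$ of one variable is identified with $v(\rho)$, where $\rho=\sqrt{h^2+s^2}$. For such functions,
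\begin{equation}\label{radial}
D_lv=lv+s^2v'(\rho)/\rho,\qquad Zv=0.
\end{equation}
Integrals over $\partial K$ with no measure indicated are taken with respect to surface area.

\begin{lemma}\label{mink}
Let $K$ be regular, let $0\leq k\leq n-2$, and let $f$ be a $C^1$ function of $(h,s^2)\in(0,\infty)\times[0,\infty)$. Then
$$\int_{\partial K}(D_jf)\alpha_k+jf\beta_k=\int_{\partial K}(k+1)hf\alpha_{k+1}+\big((k+1)hf+sZf\big)\beta_{k+1}.$$
\end{lemma}
\begin{proof}
Consider the Newton tensors $T_0=I$, $T_{k}=\sigma_kI-\II\,T_{k-1}$. Recall from \cite{Rei} that $T_k$ is divergence free on a Euclidean hypersurface, that it is the derivative of $\sigma_{k+1}$ with respect to the matrix $\II$, and that
$$\tr T_k=j\sigma_k,\qquad \tr(\II\,T_k)=(k+1)\sigma_{k+1}.$$
In particular, $\langle T_ke,e\rangle=\alpha_k$, and hence $\langle \II\,T_ke,e\rangle=\beta_{k+1}$. On $\partial K$ we have
$$\nabla y=I-h\,\II,\qquad \nabla h=\II y,\qquad \nabla (s^2/2)=y-h\,\II y.$$
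Therefore
$$\dv_{\partial K}(fT_ky)=f\big(j\sigma_k-(k+1)h\sigma_{k+1}\big)+s(\partial_sf)\alpha_k-s(Zf)\beta_{k+1}.$$
Integrating over $\partial K$ gives the lemma.
\end{proof}

\subsection{A Kubota-type formula}
Fix $1\leq k\leq n-2$, and set
$$p=\frac{j+1}2,\qquad q=\frac{k+1}2.$$
Let $\tau$ be a random variable on $[0,1]$ with density proportional to $\tau^j(1-\tau^2)^{(k-1)/2}$. Equivalently, $1-\tau^2$ has distribution $\mathrm{Beta}(q,p)$. Define
$$\widehat f(h,s)=\E f(h,\tau s).$$
This operation commutes with every $D_l$.

\begin{proposition}\label{kubota}
For every regular $K$ and every $v\in C^1(0,\infty)$,
$$\binom mk|\sfe|\;\E\left[R_j(K)^j\,v(R_j(K))\right]=\int_{\partial K}\frac{D_j\widehat v}{j}\,\alpha_k+\widehat v\,\beta_k.$$
\end{proposition}
\begin{proof}
Write $R=R_j(K)$. For a quadratic form $Q$ and a subspace $E$, let $\det(Q|_E)$ be the determinant of the restriction of $Q$ to $E$, equal to $1$ if $E=\{0\}$.

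\textbf{Step 1.} Fix $F$. The support function of $K|F$ is the restriction of $h_K$ to $F$. If $u\in F$ is a unit vector and $n_x=u$, then the boundary point of $K|F$ with normal $u$ is the projection $P_Fx$, and the Hessian of $h_K$ on $u^\perp$ is $\II^{-1}$. Computing $\int_{\partial(K|F)}\langle z,n_z\rangle v(|z|)$ in polar coordinates and through the Gauss map, we get
$$\int_{\sfe\cap F}\rho_{K|F}^j\,v(\rho_{K|F})\,d\theta=\int_{\sfe\cap F}h_K(u)\,v(|P_Fx|)\det\left(\II^{-1}|_{F\cap u^\perp}\right)du.$$
(For $j=1$, both sides are sums over two points.)

Now average over $F$. Then $u$ is uniform on $\sfe$, and, given $u$, the subspace $E=F^\perp$ is uniform among the $(k+1)$-dimensional subspaces of $u^\perp$. The Gauss map of $K$ has Jacobian $\det\II$, and Jacobi's identity for complementary minors says that $\det\II\cdot\det(\II^{-1}|_{F\cap u^\perp})=\det(\II|_E)$. Thus
\begin{equation}\label{step1}
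|\sfe|\,\E[R^jv(R)]=\int_{\partial K}h\;\E\left[\det(\II|_E)\,\phi(s^2W)\right],
\end{equation}
where, at a fixed point $x$, we put $W=|P_Ee|^2$ and $\phi(t)=v(\sqrt{|x|^2-t})$. The variable $W$ has distribution $\mathrm{Beta}(q,p-1)$, which for $j=1$ means $W=1$. In particular, $\E W=(k+1)/m$.

\textbf{Step 2.} Let $\xi_I$, $|I|=k+1$, be the Pl\"ucker coordinates of $E$ in the basis $e_1,\dots,e_m$, normalized by $\sum\xi_I^2=1$. Then $\sum_{I\ni 1}\xi_I^2=W$, and by the Cauchy--Binet formula,
$$\det(\II|_E)=\sum_{I,I'}\xi_I\xi_{I'}\det(\II_{I,I'}).$$
Given $W$, the law of $E$ is invariant under sign changes of the coordinates and under permutations of $e_2,\dots,e_m$. Hence the terms with $I\neq I'$ have conditional mean zero, and
$$\E\left[\det(\II|_E)\,\big|\,W\right]=(1-W)\frac{\alpha_{k+1}}{\binom{m-1}{k+1}}+W\frac{\beta_{k+1}}{\binom{m-1}{k}}.$$
For $j=1$ the first term is absent, and $\alpha_{k+1}=0$. The two denominators equal $\binom m{k+1}\E(1-W)$ and $\binom m{k+1}\E W$.

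Reweighting the law of $W$ by $1-W$ gives the law of $1-\tau^2$. Reweighting it by $W$ gives a variable $W^*$ with moments $(q+1)_i/(p+q)_i$. So, with $v^*=\E\,\phi(s^2W^*)$, identity (\ref{step1}) becomes
\begin{equation}\label{step2}
\binom m{k+1}|\sfe|\,\E[R^jv(R)]=\int_{\partial K}h\,\widehat v\,\alpha_{k+1}+h\,v^*\beta_{k+1}.
\end{equation}

\textbf{Step 3.} Let $X=s^2(1-\tau^2)$. Then $\widehat v=\E\,\phi(X)$, and since $Z$ annihilates $h^2+s^2$, we have $sZ\widehat v=2h\,\E[X\phi'(X)]$. We claim that
$$\E\left[q\,\phi(X)+X\phi'(X)\right]=q\,\E\,\phi(s^2W^*).$$
For $\phi(t)=t^i$ this is the identity $(q+i)(q)_i=q(q+1)_i$, and polynomials are dense in $C^1[0,s^2]$. Multiplying by $2h$ gives
$$(k+1)h\,\widehat v+sZ\widehat v=(k+1)h\,v^*.$$
It remains to multiply (\ref{step2}) by $k+1$, apply Lemma \ref{mink} to $f=\widehat v$, and use $(k+1)\binom m{k+1}=j\binom mk$.
\end{proof}

\section{The inequality for projections: proof of Theorem \ref{proj}}

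In this section $k=1$ and $j=m-1$, so that
$$\widehat f(h,s)=m\int_0^1\tau^{m-1}f(h,\tau s)\,d\tau.$$
Since $\tau^{m-1}(D_mf)(h,\tau s)=\partial_\tau\left(\tau^mf(h,\tau s)\right)$, we have
\begin{equation}\label{inverse}
\widehat{D_mf}=mf.
\end{equation}
Let
$$\Psi(t)=\HH_1(tB^n_2)+\gamma(tB^n_2)=\frac{m\,g_{m-1}(t)+J_m(t)}{c_m}.$$
This function is continuous on $[0,\infty]$, it vanishes at $0$, and
\begin{equation}\label{psi-prime}
\Psi'(t)=(m-t^2)\frac{g_{m-2}(t)}{c_{m-2}}.
\end{equation}

For regular bodies, the deficit in Theorem \ref{proj} can be computed exactly.

\begin{proposition}[The key identity]\label{key}
For every regular $K$,
\begin{multline*}
\E\,\Psi(R_{n-2}(K))-\HH_1(K)-\gamma(K)\\
=(2\pi)^{-n/2}\int_{\partial K}\langle\II y,y\rangle\int_0^1\tau^{n-2}e^{-\frac{h^2+\tau^2s^2}2}\,d\tau.
\end{multline*}
\end{proposition}
\begin{proof}
Consider the radial functions
$$w(\rho)=e^{-\rho^2/2},\qquad P(\rho)=\rho^{-n}J_m(\rho),\qquad v=w+\frac{\rho^2P}m.$$
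They satisfy $m\rho^{m-1}v=c_m\Psi$ and
\begin{equation}\label{ode}
(m+1)P+\rho P'=w.
\end{equation}
By Proposition \ref{kubota},
\begin{equation}\label{side1}
(2\pi)^{n/2}\,\E\,\Psi(R_{n-2}(K))=\int_{\partial K}\frac{D_{m-1}\widehat v}{m-1}\,\alpha_1+\widehat v\,\beta_1.
\end{equation}

Equation (\ref{ode}) says that $\dv(P(|x|)x)=w(|x|)$, so $(2\pi)^{n/2}\gamma(K)=\int_{\partial K}hP$. Let $f=h\widehat P/m$. Then $D_mf=hP$ by (\ref{inverse}), and Lemma \ref{mink} with $k=0$ yields
\begin{equation}\label{side2}
(2\pi)^{n/2}\big(\HH_1(K)+\gamma(K)\big)=\int_{\partial K}(w+hf)\,\alpha_1+(w+hf+sZf)\,\beta_1.
\end{equation}
We compare the coefficients in (\ref{side1}) and (\ref{side2}).

\textbf{The coefficients of $\alpha_1$.} By (\ref{radial}) and (\ref{ode}),
\begin{align*}
mD_{m-1}v&=m(m-1-s^2)w+(m-1)\rho^2P+s^2(2P+\rho P')\\
&=(m-1)\left((m-s^2)w+h^2P\right)=(m-1)\left(D_mw+h^2P\right).
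\end{align*}
Averaging over $\tau$ and using (\ref{inverse}), we get $D_{m-1}\widehat v=(m-1)(w+hf)$. So the two coefficients are equal.

\textbf{The coefficients of $\beta_1$.} Inside the integrals below, $w$, $P$ and $P'$ are evaluated at $\rho_\tau=\sqrt{h^2+\tau^2s^2}$. By (\ref{inverse}), $w(\rho)=\int_0^1\tau^{m-1}(m-\tau^2s^2)w\,d\tau$, and hence
$$\widehat v-w=\int_0^1\tau^{m-1}\left(\tau^2s^2w+\rho_\tau^2P\right)d\tau.$$
Since $Z(sh)=h^2-s^2$ and $Z\rho_\tau=-(1-\tau^2)sh/\rho_\tau$,
$$hf+sZf=Z(sf)=\int_0^1\tau^{m-1}\left((h^2-s^2)P-(1-\tau^2)s^2h^2\frac{P'}{\rho_\tau}\right)d\tau.$$
Subtracting, we find that $\widehat v-w-hf-sZf$ equals
\begin{equation}\label{diff}
s^2\int_0^1\tau^{m-1}\left(\tau^2w+(1+\tau^2)P+(1-\tau^2)h^2\frac{P'}{\rho_\tau}\right)d\tau.
\end{equation}
The function $\tau^m(1-\tau^2)P(\rho_\tau)$ vanishes at $\tau=0$ and $\tau=1$. Integrating its derivative gives
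$$0=\int_0^1\tau^{m-1}\left(\big(m(1-\tau^2)-2\tau^2\big)P+(1-\tau^2)\tau^2s^2\frac{P'}{\rho_\tau}\right)d\tau.$$
Add $s^2$ times this to (\ref{diff}). By (\ref{ode}), the bracket becomes
$$\tau^2w+(1-\tau^2)\big((m+1)P+\rho_\tau P'\big)=w.$$
Thus the coefficients of $\beta_1$ differ by $s^2\int_0^1\tau^{m-1}w(\rho_\tau)\,d\tau$. As $s^2\beta_1=\langle\II y,y\rangle$, the proposition follows.
\end{proof}

\textbf{Proof of Theorem \ref{proj}.} Since $\II\geq0$, Proposition \ref{key} and Lemma \ref{approx} show that
\begin{equation}\label{proj-psi}
\HH_1(K)+\gamma(K)\leq\E\,\Psi(R_{n-2}(K))
\end{equation}
for all closed convex $K$ containing the origin. Equality holds for centered balls by the definition of $\Psi$. By (\ref{psi-prime}) and polar coordinates in $F$, the right hand side of (\ref{proj-psi}) equals $\E\int_{K|F}(m-|z|^2)\,d\gamma_F$. $\square$

\section{Maximality of large balls: proof of part (1) of Theorem \ref{main}}

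Let $V(t)=\gamma(tB^n_2)$, and let $\Lambda=\Psi\circ V^{-1}$, a continuous function on $[0,1]$.

\begin{lemma}\label{concave}
We have $\Lambda'(V(t))\leq 0$ for $t\geq\sqrt{n-1}$, and $\Lambda''\leq-\frac27\sqrt n$ on $(0,1)$.
\end{lemma}
\begin{proof}
By (\ref{balls}) and (\ref{psi-prime}),
\begin{equation}\label{slope}
\Lambda'(V(t))=(m-1)\left(\frac m{t^2}-1\right),\qquad \Lambda''(V(t))=-\frac{2m(m-1)c_m}{g_{n+2}(t)}.
\end{equation}
This gives the first claim. To the right of its maximum point, $g_{n+2}$ satisfies $(\log g_{n+2})''\geq-2$, and so $c_{n+2}\geq\frac{\sqrt\pi}2\max g_{n+2}$. By the Cauchy--Schwarz inequality,
$$\frac{c_{n+2}}{c_m}=\int|x|^3d\gamma\leq\left(\int|x|^2d\gamma\int|x|^4d\gamma\right)^{1/2}=n\sqrt{n+2}.$$
Therefore
$$-\frac{\Lambda''}{\sqrt n}\geq\sqrt\pi\left(1-\frac1n\right)\left(1-\frac2n\right)\left(1+\frac2n\right)^{-1/2}.$$
The right hand side increases with $n$, and for $n=3$ it exceeds $0.3>\frac27$.
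\end{proof}

\textbf{Proof of part (1) of Theorem \ref{main}.} Let $a=\gamma(K)=V(r)$, and suppose first that $0\in K$. Put $U=V(R_{n-2}(K))$. By (\ref{sandwich}), $U\geq V(\rho_K(\theta))$. Polar coordinates then give $\E U\geq a$ and
$$\E(U-a)_+\geq\E\big(V(\rho_K(\theta))-a\big)_+=\gamma(K\setminus rB^n_2)=\tfrac12\gamma(K\triangle rB^n_2).$$
By Lemma \ref{concave}, $\Lambda'(a)\leq0$. Using (\ref{proj-psi}) and the bound on $\Lambda''$, we obtain
\begin{align*}
\HH_1(K)+a\leq\E\Lambda(U)&\leq\Lambda(a)+\Lambda'(a)\,\E(U-a)-\frac{\sqrt n}7\,\E(U-a)^2\\
&\leq \HH_1(rB^n_2)+a-\frac{\sqrt n}{28}\,\gamma(K\triangle rB^n_2)^2.
\end{align*}
This proves (\ref{stab}). A closed convex set which differs from a ball by a null set is that ball, so the equality case follows as well.

Suppose now that $0\notin K$. Let $x_0=\pi_K(0)$, and define $r'$ by $V(r')=\gamma(K-x_0)$. Then $r'>r$ by (\ref{shift}), and $r'<\infty$ since $K-x_0$ lies in a half-space. As $g_{n-2}$ is strictly decreasing on $[r,\infty)$,
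$$\HH_1(K)\leq\HH_1(K-x_0)\leq\HH_1(r'B^n_2)<\HH_1(rB^n_2).\qquad\square$$

\begin{remark}
The order $\sqrt n$ in (\ref{stab}) is optimal. Indeed, a symmetric strip $K$ of measure $\frac12$ has $\HH_1(K)=0$ and $\gamma(K\triangle rB^n_2)\to\frac12$ as $n\to\infty$, while $\HH_1(rB^n_2)=O(\sqrt n)$. The exponent $2$ is optimal too. For the ball of measure $a$ centered at $\epsilon e_1$, the deficit is a smooth even function of $\epsilon$, while the symmetric difference has measure of order $|\epsilon|$.
\end{remark}

\section{Cap bodies: proof of part (2) of Theorem \ref{main}}

Proposition \ref{key} suggests looking for competitors which are flat in the direction $y$. The simplest symmetric ones are obtained by attaching two small cones to a ball:
$$K_{r,\epsilon}=\mathrm{conv}\left(rB^n_2\cup\left\{\pm\sqrt{r^2+\epsilon^2}\,u\right\}\right),$$
where $u$ is a fixed unit vector.

\begin{lemma}\label{cap}
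There is a number $Q=Q(n,r,\epsilon)>0$ such that, for $1\leq k\leq n-2$,
\begin{align*}
\gamma(K_{r,\epsilon})-\gamma(rB^n_2)&=\frac Qr\left(\frac1{(m+1)(m+2)}+O(\epsilon^2)\right),\\
\HH_k(K_{r,\epsilon})-\HH_k(rB^n_2)&=\frac Q{r^k}\binom mk\left(\frac1{(m+2)r^2}-\frac1{(j+1)(j+2)}+O(\epsilon^2)\right)
\end{align*}
as $\epsilon\to0$, uniformly for $r$ in compact subsets of $(0,\infty)$.
\end{lemma}
\begin{proof}
Each cone touches the ball along an $(n-2)$-dimensional sphere, whose $(n-2)$-dimensional measure we call $C$. The generators of the cone have length $\epsilon$. Consider the points of the cone at distance $\epsilon t$ from the contact sphere, where $t\in[0,1)$. They satisfy $\langle x,n_x\rangle=r$ and $|x|^2=r^2+\epsilon^2t^2$. The area element is $C\epsilon(1-t)^{m-1}dt$. One principal curvature is zero, and the other $m-1$ equal $\frac1{r(1-t)}$. The radial projection onto $\sfe$ has Jacobian $r|x|^{-n}$.

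By (\ref{steiner}), the contact spheres carry no curvature measure, and the two apexes contribute only to $\mu_{n-1}$. Since $k\leq n-2$, they can be ignored. (For $k=1$, this is where we use $n\geq3$.)

Let $Q_0=2C\epsilon\,(2\pi)^{-n/2}e^{-r^2/2}$. We add the contribution of the two cones and subtract that of the two spherical caps which they cover. Since $\binom{m-1}k=\frac jm\binom mk$, the difference $\HH_k(K_{r,\epsilon})-\HH_k(rB^n_2)$ equals
$$\frac{Q_0}{r^k}\binom mk\int_0^1\left(\frac jm(1-t)^{j-1}e^{-\epsilon^2t^2/2}-(1-t)^{m-1}\Big(1+\frac{\epsilon^2t^2}{r^2}\Big)^{-n/2}\right)dt.$$
By polar coordinates,
\begin{align*}
\gamma(K_{r,\epsilon})-\gamma(rB^n_2)&=Q_0\,e^{r^2/2}\int_0^1\big(J_m(|x|)-J_m(r)\big)\frac r{|x|^n}(1-t)^{m-1}dt\\
&=Q_0\int_0^1\left(\frac{\epsilon^2t^2}{2r}+O(\epsilon^4)\right)(1-t)^{m-1}dt.
\end{align*}
Expand the first integral in $\epsilon$; its constant terms cancel. Since $\int_0^1t^2(1-t)^{l-1}dt=\frac2{l(l+1)(l+2)}$, both formulas follow with $Q=Q_0\epsilon^2/m$.
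\end{proof}

\textbf{Proof of part (2) of Theorem \ref{main}.} Fix $r<\sqrt m$. By continuity, for small $\epsilon$ there is $r_\epsilon<r$ with $\gamma(K_{r_\epsilon,\epsilon})=\gamma(rB^n_2)$, and $r_\epsilon\to r$ as $\epsilon\to0$. Let $\delta=\gamma(rB^n_2)-\gamma(r_\epsilon B^n_2)>0$. Dividing the two formulas of Lemma \ref{cap}, with $k=1$, gives
$$\HH_1(K_{r_\epsilon,\epsilon})-\HH_1(r_\epsilon B^n_2)=\left(\frac{m(m+1)}{r^2}-m-2+o(1)\right)\delta.$$
For balls, $\HH_1(tB^n_2)=\Lambda(V(t))-V(t)$, so (\ref{slope}) gives
$$\HH_1(rB^n_2)-\HH_1(r_\epsilon B^n_2)=\left(\frac{m(m-1)}{r^2}-m+o(1)\right)\delta.$$
Consequently,
$$\HH_1(K_{r_\epsilon,\epsilon})-\HH_1(rB^n_2)=2\left(\frac{n-1}{r^2}-1+o(1)\right)\delta,$$
which is positive for small $\epsilon$. Finally, approximate $K_{r_\epsilon,\epsilon}$ by symmetric regular bodies, and dilate them slightly to restore the measure. The strict inequality persists, because $\HH_1$ is continuous on compact convex sets. $\square$

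\medskip

The same bodies show where the conclusion of Theorem \ref{higher} must fail.

\begin{proposition}\label{fail}
If $k=1$ and $n\geq3$, or if $k=2$ and $n=4$, then some symmetric convex body $K\subset\R^n$ satisfies $\HH_k(K)>\max_{r>0}\HH_k(rB^n_2)$.
\end{proposition}
\begin{proof}
By (\ref{balls}), the best centered ball has $r^2=j$. By Lemma \ref{cap}, the body $K_{r,\epsilon}$ is better for small $\epsilon$ whenever $(j+1)(j+2)>(m+2)j$. Since $m=j+k$, this condition reads $(k-1)j<2$, and it holds in both cases.
\end{proof}

\textbf{Proof of Corollary \ref{cor-sup}.} The lower bound is Proposition \ref{fail}. For the upper bound we may assume that $0\in K$, by (\ref{shift}). By (\ref{proj-psi}) and (\ref{psi-prime}), $\HH_1(K)\leq\max\Psi=\Psi(\sqrt m)$. By (\ref{half}), this number is less than $\HH_1(\sqrt mB^n_2)+\frac12$. The last assertion follows from (\ref{balls}) and Stirling's formula. $\square$

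\section{On the higher order curvatures: proof of Theorem \ref{higher}}

Let $n\geq6$ and $2\leq k\leq n-2$. The positive integers $k-1$ and $j$ add up to $n-2\geq 4$, and so
$$N:=(k-1)j\geq3.$$
We keep the notation $p$, $q$ and $\tau$ from Subsection 2.4.

\subsection{A one-dimensional inequality}

\begin{lemma}\label{onedim}
For every $s>0$,
$$\E\left[\Big(1-\frac{\tau^2s^2}j\Big)_+e^{-\tau^2s^2/2}\right]>e^{-s^2/2}.$$
\end{lemma}
\begin{proof}
Multiplied by $s^{j+1}$, the left hand side becomes a constant multiple of
$$\int_0^s\Big(1-\frac{t^2}j\Big)_+g_j(t)\Big(1-\frac{t^2}{s^2}\Big)^{\frac{k-1}2}dt,$$
which is non-decreasing in $s$. The right hand side becomes $g_{j+1}(s)$, which decreases for $s^2\geq j+1$. Hence we may assume that $u:=s^2/2\leq p$.

In this range we prove the inequality even without the positive part. We have
$$\E(1-\tau^2)^i=\frac{(q)_i}{(p+q)_i},\qquad \E\,\tau^2(1-\tau^2)^{i-1}=\frac{p\,(q)_{i-1}}{(p+q)_i}.$$
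Expanding the exponential therefore gives
$$\E\left[\Big(1-\frac{2u\tau^2}j\Big)e^{u(1-\tau^2)}\right]=1+\frac1j\sum_{i\geq1}d_i\Big(\frac N2-i\Big),\qquad d_i=\frac{(q)_{i-1}\,u^i}{(p+q)_i\,i!}.$$
Let $I$ be a random positive integer with $\mathbb P(I=i)$ proportional to $d_i$. We must show that $\E I<N/2$. Since $u\leq p$,
\begin{equation}\label{ratio}
\frac{d_{i+1}}{d_i}\leq\frac{p\,(q+i-1)}{(p+q+i)(i+1)}.
\end{equation}
Multiply by $i(p+q+i)d_i$ and sum over $i\geq1$, to get
$$\E\,(I-1)(p+q+I-1)\leq p\,\E\left[I-1+\frac{(q-1)I+1}{I+1}\right].$$
The last fraction lies between $q/2$ and $q-1$. Also, $(I-1)^2\geq I-1$, with strict inequality when $I\geq3$. Cancelling $p\,\E(I-1)$, we arrive at
\begin{equation}\label{mean}
\E I<1+\frac{p\,\max(q/2,\,q-1)}{q+1}.
\end{equation}

\textbf{Case 1: $k\geq3$.} Here $q\geq2$, and the right hand side of (\ref{mean}) is
$$1+\frac N2\cdot\frac{j+1}{j(k+3)}\leq1+\frac N6\leq\frac N2.$$

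\textbf{Case 2: $k=2$ and $j\geq4$.} The right hand side of (\ref{mean}) is $1+\frac{3(j+1)}{20}\leq\frac j2=\frac N2$.

\textbf{Case 3: $k=2$ and $j=3$.} Now (\ref{ratio}) reads
$$\frac{d_{i+1}}{d_i}\leq\frac{2i+1}{(i+\frac72)(i+1)}\leq\frac13,$$
and the last inequality is strict for $i\geq2$. Multiplying by $id_i$ and summing gives $\E I-1<\frac13\E I$, that is, $\E I<\frac32=\frac N2$.
\end{proof}

\subsection{Proof of the inequality in Theorem \ref{higher}}
By (\ref{shift}), we may assume that $0\in K$. Let $r=\sqrt j$ and $w(\rho)=e^{-\rho^2/2}$, and set
$$v(\rho)=\rho^{-j}g_j(\min(\rho,r)).$$
Then $v=w$ on $[0,r]$ and $v>w$ on $(r,\infty)$. Since $g_j'(r)=0$, the function $v$ is of class $C^1$ as a function of $\rho^2\in[0,\infty)$. By (\ref{radial}),
$$D_jv=(j-s^2)w\ \text{ for }\rho\leq r,\qquad D_jv=\Big(j-\frac{js^2}{\rho^2}\Big)v\ \text{ for }\rho\geq r.$$
Since $s\leq\rho$, in both cases $D_jv\geq(j-s^2)_+w$. Averaging over $\tau$, and using Lemma \ref{onedim} and the monotonicity of $w$, we get
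$$\frac{D_j\widehat v}j>w\quad\text{and}\quad\widehat v\geq\widehat w>w\qquad\text{for all }h\geq0,\ s>0.$$
For $s=0$, both $D_j\widehat v/j$ and $\widehat v$ are equal to $v$. It follows that the continuous function
$$\omega(\rho)=\min_{h,s\geq0,\ h^2+s^2=\rho^2}\ \min\left(\frac{D_j\widehat v}j,\ \widehat v\right)$$
satisfies $\omega\geq w$ everywhere and $\omega>w$ on $(r,\infty)$. Since $\alpha_k,\beta_k\geq0$, Proposition \ref{kubota} and Lemma \ref{approx} give
\begin{equation}\label{chain}
\begin{aligned}
\HH_k(K)&\leq(2\pi)^{-n/2}\int\omega(|x|)\,\mu_k(K,dx)\\
&\leq\binom mk\frac{\E\,g_j(\min(R_j(K),r))}{c_m}\leq\HH_k(rB^n_2).
\end{aligned}
\end{equation}
This is the desired inequality. $\square$

\subsection{Proof of the equality case in Theorem \ref{higher}}
Suppose $\HH_k(K)=\HH_k(rB^n_2)$. Then $0\in K$ by (\ref{shift}), and equality holds throughout (\ref{chain}). The first equality shows that $\mu_k(K,\cdot)$ is concentrated on $rB^n_2$. This measure is non-zero, and it is invariant under translations along any line contained in $K$. Hence $K$ contains no line.

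The last equality in (\ref{chain}) shows that $R_j(K)\geq r$ almost surely. By (\ref{sandwich}), $h_K\geq r$ almost everywhere on $\sfe$. Since $K$ contains no line, the cone $\{h_K<\infty\}$ has non-empty interior, and $K$ is the intersection of the half-spaces $\{\langle x,\theta\rangle\leq h_K(\theta)\}$ over unit vectors $\theta$ in that interior. There $h_K$ is continuous, so $h_K(\theta)\geq r$ for all such $\theta$. Thus $K\supset rB^n_2$.

Consequently, $\mu_k(K,\cdot)$ is concentrated on the closed set $S=\partial K\cap r\sfe$. At a point $x\in S$, the only outer unit normal of $K$ is $x/r$. By (\ref{steiner}), $\mu_k(K,S)=\mu_k(rB^n_2,S)$, and so
$$\HH_k(K)=\frac{|S|}{|r\sfe|}\,\HH_k(rB^n_2).$$
Hence $S$ has full measure in $r\sfe$. Being closed, it is the whole sphere, and $K=rB^n_2$. $\square$

\medskip

We finish with two problems which the above arguments leave open.

\begin{question}
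\begin{enumerate}
\item Does Theorem \ref{higher} hold for $n=5$? Both $k=2$ and $k=3$ give $(k-1)j=2$, which is exactly when the main term for $\HH_k$ in Lemma \ref{cap} vanishes at $r=\sqrt j$.
\item For $n\geq3$, which convex sets maximize $\HH_1$ when the measure is smaller than $\gamma(\sqrt{n-1}B^n_2)$? A convex body in a hyperplane through the origin has $\HH_1$ equal to $\sqrt{\pi/2}$ times its Gaussian perimeter in that hyperplane. So at measure zero this problem includes that of Ball and Nazarov.
\end{enumerate}
\end{question}

\end{document}
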